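# When public discussion alone yields a secret key

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ozols, Smith and Smolin proposed the key rate of public discussion without noisy processing as the classical analogue of distillable entanglement. We determine, for every finite tripartite distribution, whether this rate is positive. The protocols may use any number of copies and rounds, yet the answer is a convex feasibility test on one copy. For unambiguous distributions it reduces to the signs of the 2×2 principal minors of a partial transpose. The test gives a classical proof that noisy processing can be necessary, even when Alice and Bob hold single bits. We show that a distribution useless for public discussion can hold $(\frac12-o(1))\log d$ bits of key, where $d$ is the smaller of Alice's and Bob's alphabet sizes, and that $\frac12$ is optimal. We also disprove two proposed equalities between classical rates and their quantum counterparts. Finally, we find the threshold of public discussion without noisy processing for Bell-diagonal states of any dimension, measured in the standard basis, against a quantum eavesdropper.

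## I. Introduction

Suppose Alice, Bob and an eavesdropper Eve hold many independent samples from a finite distribution $P_{ABE}$. Alice and Bob have three tools for turning their data into a secret key [1–3]. They can hold a *public discussion*. They can apply *noisy processing*, which replaces their data by a random or many-to-one function of it. They can also run error correction and privacy amplification (EC+PA), which produces key at a rate given by the *advantage*
$$\Delta(P):=I(A;B)-I(A;E).$$
The best rate obtainable with all three tools is the key rate $K(P)$.

Ozols, Smith and Smolin [4] singled out the rate that remains when noisy processing is forbidden. We define it in the form used in their proofs:
$$K^{\to}_{\rm PD}(P):=\sup_{n,M}\ \frac1n\bigl[I(A^n;B^n|M)-I(A^n;E^n|M)\bigr].\tag{1}$$
Here $M$ is the transcript of any finite, randomized, two-way discussion on $n$ copies. The arrow gives only the direction of the final EC+PA. Exchanging Alice and Bob gives $K^{\leftarrow}_{\rm PD}$, and $K_{\rm PD}$ is the larger of the two rates.

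Reference [4] argues that $K_{\rm PD}$ corresponds to distillable entanglement. Its authors found distributions with $K_{\rm PD}=0<K$, the counterpart of bound entanglement with private key [5]. They obtained $K_{\rm PD}=0$ by passing to a quantum state invariant under partial transposition, and remarked that they knew no classical proof.

This raises the question of *which* distributions have $K_{\rm PD}=0$. The quantum analogy suggests a difficult answer, since no fixed number of copies suffices to test distillability in all dimensions [6]. Likewise, the general criteria for $K>0$, due to Orlitsky and Wigderson [7] and to Gohari, Günlü and Kramer [8], range over unbounded block lengths. Exact thresholds for $K$ are known for special families. These include erasure sources in which one party is binary [8, 9] and the Gisin–Wolf distributions, which were settled together with the existence of bound information [10, 11]. Thresholds against a quantum Eve were recently found for several Bell-diagonal sources [12, 13].

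We show that for $K_{\rm PD}$ the question has a single-copy answer, valid for all finite distributions. We then use it to find how much noisy processing can gain.

## II. Construction

We write $p(a,b,e)$ for the probabilities of $P$ and denote marginals by omitting arguments. For a nonnegative function $g$ on Bob's alphabet, let
$$p(a,g,e):=\sum_b g(b)\,p(a,b,e),\qquad p(a,g):=\sum_e p(a,g,e).$$
The alphabet sizes are $d_A,d_B,d_E$, and $d:=\min\{d_A,d_B\}$. Logarithms are base two, $h$ is the binary entropy, and $S(\cdot\|\cdot)$ is the relative entropy.

Our results rest on the following object. An *odds table* for $P$ is a family of numbers $r_{aa'}(e)\ge0$ such that
$$r_{aa'}(e)\,r_{a'a}(e)\ge1\quad\text{whenever }p(a,e)\,p(a',e)>0,\tag{2}$$
$$\sum_e p(a,b,e)\,r_{aa'}(e)\le p(a',b)\quad\text{for all }a,a',b.\tag{3}$$

Think of $r_{aa'}(e)$ as the odds that Eve quotes for $a'$ against $a$. Equation (2) stops her from quoting low odds in both directions. Equation (3) says that, when the true values are $a$ and $b$, her average odds on $a'$ are no higher than Bob's odds $p(a',b)/p(a,b)$.

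One can always take $r_{aa}=1$, and the odds for different pairs need not be consistent with each other. Finding a table therefore splits into one second-order cone problem for each pair $\{a,a'\}$.

**Example.** Let $A$ and $B$ be uniform bits that agree with probability $2/3$. With probability $1/3$ each, Eve sees Alice's bit, Bob's bit, or nothing, and she knows which case occurred. For $a\ne a'$, use the odds in Table I. Equation (2) does not constrain the first column and holds in the others. Equation (3) reads $\frac16\le\frac16$ for $b=a$ and $\frac16\le\frac13$ for $b=a'$.

| Eve sees | Alice's bit | $B=a$ | $B=a'$ | nothing |
|---|---|---|---|---|
| $r_{aa'}$ | $0$ | $1/2$ | $2$ | $1$ |

*Table I. An odds table for the two-bit example.*

Following [4], we call $P$ *unambiguous* if any two of its variables determine the third. The cells $(a,b)$ with a given symbol $e$ then form a *clique*, meaning a set of cells no two of which share a row or column. We associate with $P$ the state
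$$|\psi\rangle=\sum_{a,b,e}\sqrt{p(a,b,e)}\,|a,b,e\rangle$$
and its reduction $\rho$ to $AB$, whose partial transpose is $\rho^\Gamma$. Its distillable entanglement is $D(\psi)$ and its distillable key is $K(\psi)$.

## III. Results

**Theorem 1.** *For every finite distribution $P$, the following are equivalent.*

1. *$K^{\to}_{\rm PD}(P)=0$.*
2. *$P$ has an odds table.*
3. *For all $a,a'$ and all $g,g'\ge0$,*
$$\sum_e\sqrt{p(a,g,e)\,p(a',g',e)}\ \le\ \sqrt{p(a,g')\,p(a',g)}.\tag{4}$$

*Thus $K_{\rm PD}(P)=0$ exactly when these conditions hold both for $P$ and for $P$ with Alice and Bob exchanged.*

*Proof sketch.* Odds tables survive tensor products and conditioning on a transcript. From any table, Eve can assemble a guess of Alice's symbol whose logarithmic loss is at most Bob's. If no table exists, convex separation gives a violation of Eq. (4), and a repetition protocol turns it into a positive advantage. Appendices A and B contain the complete proof. ∎

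The same argument gives a classical version of Rains's relative entropy bound [14].

**Theorem 2.** *For every finite distribution $P$,*
$$K^{\to}_{\rm PD}(P)\le\min_Q S(P\|Q),\tag{5}$$
*where $Q$ ranges over distributions on the same alphabets that have an odds table. The bound vanishes exactly when the rate does.*

For the distributions of [4], the test becomes explicit. Call a symbol $e$ *shared* if it occurs with more than one cell $(a,b)$.

**Corollary 3.** *Suppose each cell occurs with at most one shared symbol, as happens whenever $E$ is a function of $(A,B)$. Then $K_{\rm PD}(P)=0$ if and only if*
$$p(a,b,e)\,p(a',b',e)\le p(a,b')\,p(a',b)\quad\text{for all }a,a',b,b',e.\tag{6}$$
*Equivalently, all $2\times2$ principal minors of $\rho^\Gamma$ in the standard basis are nonnegative.*

So a small part of Peres's test [15] is necessary and sufficient here. The examples of [4] satisfy Eq. (6) with equality for any two cells in a clique. Their additional requirement, that $(a,b')$ and $(a',b)$ also lie in a common clique, is unnecessary for $K_{\rm PD}=0$. Dropping it lets us make the gap between $K$ and $K_{\rm PD}$ asymptotically as large as possible.

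**Theorem 4.** *The two-bit example has $K_{\rm PD}=0<K$. Every finite distribution satisfies*
$$2K(P)\le\log d+K_{\rm PD}(P).\tag{7}$$
*This bound is nearly attained by unambiguous distributions:*

1. *For all integers $k\ge2$ and $1\le L\le k$, there is one with $d=kL$ and $K=\log k$ for which the two sides of Eq. (7) differ by less than one bit.*
2. *For infinitely many $d$, there is one with $K_{\rm PD}=0$ and*
$$K\ge\tfrac12\log d-\tfrac12\log\log d-3.$$

*Proof sketch.* Eve holds a list of $k$ symbols from an alphabet of size $L$. Alice and Bob share a secret position in the list. Alice gets the symbol at that position and Bob gets all the others, so his alphabet is generally much larger. Very few extra cells are needed to enforce Eq. (6), because each serves many pairs in many cliques. See Appendix C. ∎

For unambiguous distributions, $D(\psi)\ge K_{\rm PD}(P)$ and $K(\psi)\ge K(P)$ [4, 16]. Reference [4] asks whether these are equalities. Gaps between classical and quantum key rates are known outside the unambiguous class [17]. We show that both equalities fail inside it, by asymptotically the largest possible amount.

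**Theorem 5.** *Every unambiguous $P$ satisfies $2D(\psi)\le2K(\psi)\le\log d+K_{\rm PD}(P)$. For each odd prime $\ell$, there is an unambiguous $P$ with $d_A=d_B=d_E=\ell(\ell-1)$ such that $K(P)=0$ and*
$$D(\psi)\ge\Bigl(1-\frac1\ell\Bigr)\log(\ell-1)=\tfrac12\log d-o(1).$$

*Proof sketch.* Alice and Bob hold independent elements of the affine group of $\mathbb F_\ell$, and Eve holds their quotient. Local Fourier transforms expose a maximally entangled subsystem of $\rho$. See Appendix D. ∎

Finally, we let Eve keep quantum information. Call a state $\rho$ on $AB$ *clique-diagonal* if it is block diagonal for some partition of the cells into cliques. The blocks may have any rank. Alice and Bob measure in the standard basis, with outcome probabilities $p(a,b)$, and Eve holds a purification. We define $K_{\rm PD}$ by Eq. (1) with von Neumann entropies, which again gives the rate of EC+PA [18].

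**Theorem 6.** *For a measured clique-diagonal state, $K_{\rm PD}=0$ if and only if*
$$|\langle a,b|\rho|a',b'\rangle|^4\le p(a,b)\,p(a',b')\,p(a,b')\,p(a',b)\quad\text{for all }a,a',b,b'.\tag{8}$$

*Proof sketch.* Equation (8) survives tensor products and conditioning, and it bounds a Rényi divergence that dominates the advantage. When it fails, repetition again works. See Appendix E. ∎

## IV. Implications for key agreement

Without noisy processing, elaborate interaction cannot enlarge the set of useful distributions. Whenever any discussion succeeds, so does a repetition protocol in which one party keeps only two strings. The rate $K_{\rm PD}$ also cannot be superactivated: odds tables multiply, so $K_{\rm PD}(P)=K_{\rm PD}(Q)=0$ implies $K_{\rm PD}(P\otimes Q)=0$.

In an *erasure source*, Eve learns nothing with probability $\varepsilon$ and otherwise learns $(A,B)$. Gohari, Günlü and Kramer [8] showed that key is available if
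$$\varepsilon^2\,p(a,b)\,p(a',b')>p(a,b')\,p(a',b)$$
for some $a,a',b,b'$. They proved this condition necessary when one party is binary. By Corollary 3, it is the exact threshold of $K_{\rm PD}$ for all alphabet sizes.

Bell-diagonal states are clique-diagonal, with cliques $b-a=j\pmod d$. Let $\lambda_{ij}$ be the probability of phase error $i$ and shift error $j$, and put $\lambda_j=\sum_i\lambda_{ij}$. Theorem 6 says that $K_{\rm PD}>0$ exactly when, for some $j$ and $t$,
$$\Bigl|\sum_i\lambda_{ij}\,\omega^{it}\Bigr|^4>\lambda_j^2\,\lambda_{j+t}\,\lambda_{j-t},$$
where $\omega$ is a primitive $d$th root of unity. For qubits, and for depolarized shift errors, this is the advantage-distillation condition of Bae and Acín [19].

Converses against all classical protocols are known for qubits, depolarized qudits and some qutrit states [12, 13]. Reference [13] shows that its method cannot reach this threshold for qutrits with unequal phase-error weights. Our converse covers every Bell-diagonal state, but only protocols without noisy processing.

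That restriction cannot be removed in general. The Gisin–Wolf distributions [10] come from Bell-diagonal qutrit states with a parameter $2\le\alpha\le5$. For them Eq. (6) reads $\alpha\le4$, whereas $K>0$ for every $\alpha>3$ [11].

## V. Conclusions

Whether public discussion alone yields key is decided by one copy of the source, and by two of the sender's symbols at a time. The separation between $K_{\rm PD}$ and $K$ found in [4] thus has a classical explanation. It already occurs for two bits, and asymptotically it reaches half the logarithm of the smaller alphabet size.

We have not determined the value of $K_{\rm PD}$ when it is positive. We also do not know the largest gap between $K$ and $K_{\rm PD}$ when $d_A=d_B$, or whether a single-copy criterion exists for an arbitrary quantum Eve.

## Appendix A: Odds tables limit the advantage

In this appendix, $Q$ has probabilities $q(a,b,e)$ and an odds table $r$. Put $T_a(e):=\sum_{a'}r_{aa'}(e)$. The first lemma is a form of a known inequality for pairwise comparison matrices [20].

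**Lemma 1.** *For every $e$, $\ \sum_{a:\,q(a,e)>0}1/T_a(e)\le1$.*

*Proof.* Fix $e$ and let $a,a'$ range over symbols that occur with $e$. Equation (2) gives $T_a\ge r_{aa}\ge1$. With $x_a:=1/T_a$, it also gives
$$x_ax_{a'}\le\tfrac12\bigl(r_{aa'}x_a^2+r_{a'a}x_{a'}^2\bigr).$$
Summing over $a$ and $a'$ yields $(\sum_ax_a)^2\le\sum_aT_ax_a^2=\sum_ax_a$. ∎

**Lemma 2.** *Every $P$ on the same alphabets satisfies $\Delta(P)\le S(P\|Q)$.*

*Proof.* We may assume that the support of $P$ lies in that of $Q$. Entropies and expectations are taken under $P$. By Lemma 1 and Gibbs' inequality, $H(A|E)\le\mathbb E\log T_A(E)$. Since $\Delta(P)=H(A|E)-H(A|B)$, Jensen's inequality gives
$$
\begin{aligned}
\Delta(P)-S(P\|Q)&\le\mathbb E\log\frac{q(A,B,E)\,p(A|B)\,T_A(E)}{p(A,B,E)}\\
&\le\log\sum_{b:\,p(b)>0}\ \sum_a p(a|b)\sum_e q(a,b,e)\,T_a(e).
\end{aligned}
$$
Summing Eq. (3) over $a'$ shows that the innermost sum is at most $q(b)$. The argument of the logarithm is therefore at most one. ∎

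**Lemma 3.** *Having an odds table is preserved under tensor products. It is also preserved under filtering, $q(a,b,e)\mapsto f(a)g(b)q(a,b,e)/Z$, where $f,g\ge0$ and $Z>0$ normalizes.*

*Proof.* For a product, multiply the two tables. Both sides of Eqs. (2) and (3) then factorize.

For filtering, use $r_{aa'}(e)f(a')/f(a)$ when $f(a)>0$, and zero otherwise. The new factors cancel in Eq. (2). If $f(a)>0$, both sides of Eq. (3) are multiplied by $f(a')g(b)/Z$. If $f(a)=0$, its left side vanishes. ∎

**Proof of Eq. (5) and of (2)⇒(1) in Theorem 1.** Assume $S(P\|Q)<\infty$ and fix a discussion on $n$ copies. Each message depends only on its sender's data and on earlier messages. Hence a transcript $m$ has conditional probability $f_m(\mathbf a)g_m(\mathbf b)$ given the three strings.

Run this discussion on both $P^{\otimes n}$ and $Q^{\otimes n}$. Let $P_M,Q_M$ be the transcript distributions, and let $P_m,Q_m$ be the distributions of the strings given $m$. By Lemma 3, each $Q_m$ has an odds table. Lemma 2 and the chain rule give
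$$\sum_mP_M(m)\,\Delta(P_m)\le\sum_mP_M(m)\,S(P_m\|Q_m)=nS(P\|Q)-S(P_M\|Q_M).$$
The left side is the bracket in Eq. (1), so $K^\to_{\rm PD}(P)\le S(P\|Q)$. If $P$ itself has an odds table, take $Q=P$. ∎

## Appendix B: Distillation when no odds table exists

**Lemma 4.** *If Eq. (4) holds for all $a,a',g,g'$, then $P$ has an odds table.*

*Proof.* Fix $a\ne a'$, and let $\mathcal E$ be the set of $e$ with $p(a,e)p(a',e)>0$. Let $\mathcal C\subset\mathbb R^{d_B}\times\mathbb R^{d_B}$ consist of all $(x,y)$ such that, for some $t\in(0,\infty)^{\mathcal E}$ and all $b$,
$$x_b\ge\sum_{e\in\mathcal E}p(a,b,e)\,t_e,\qquad y_b\ge\sum_{e\in\mathcal E}p(a',b,e)/t_e.$$
This set is nonempty and convex. It is closed, because bounds on $x$ and $y$ confine every $t_e$ to a compact subinterval of $(0,\infty)$.

Suppose the point $(p(a',\cdot),p(a,\cdot))$ lies outside $\mathcal C$. Then some linear functional $(g,g')$ is strictly smaller there than its infimum over $\mathcal C$. Its coefficients are nonnegative, since $\mathcal C$ is closed under increasing coordinates. Thus
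$$p(a',g)+p(a,g')<\inf_t\sum_{e\in\mathcal E}\Bigl[p(a,g,e)\,t_e+\frac{p(a',g',e)}{t_e}\Bigr]=2\sum_e\sqrt{p(a,g,e)\,p(a',g',e)}.$$
By the arithmetic–geometric mean inequality, this contradicts Eq. (4).

So the point lies in $\mathcal C$, with some witness $t$. Set $r_{aa'}(e)=t_e$ and $r_{a'a}(e)=1/t_e$ on $\mathcal E$, and set both to zero elsewhere. Doing this for every pair, with $r_{aa}=1$, gives an odds table. ∎

The next protocol is Maurer's repetition protocol [1], with the swapped blocks of [8, 9].

**Lemma 5.** *If Eq. (4) fails for some $a,a',g,g'$, then $K^\to_{\rm PD}(P)>0$.*

*Proof.* Put $u(e):=p(a,g,e)$ and $v(e):=p(a',g',e)$, and let
$$\phi:=\Bigl(\sum_e\sqrt{u(e)v(e)}\Bigr)^2,\qquad w:=p(a,g)\,p(a',g'),\qquad\eta:=p(a,g')\,p(a',g).$$
The hypothesis and Cauchy–Schwarz give $\eta<\phi\le w$. In particular, $a\ne a'$. By homogeneity we may assume $g,g'\le\frac12$.

Use $2n$ copies. Alice accepts if her string is $a^na'^n$, in which case $X:=0$, or $a'^na^n$, in which case $X:=1$. Bob accepts his string $\mathbf b$ with probability $G_0(\mathbf b)+G_1(\mathbf b)$, where
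$$G_0=g^{\otimes n}\otimes g'^{\otimes n},\qquad G_1=g'^{\otimes n}\otimes g^{\otimes n}.$$
They announce only whether they accept. If either rejects, Alice publishes her string, so that transcript has zero advantage.

Condition on acceptance. For the analysis, draw a bit $Y$ with probabilities proportional to $G_0(\mathbf b)$ and $G_1(\mathbf b)$. Before normalization, each event $X=Y=i$ has weight $w^n$ and each event $X=i\ne Y$ has weight $\eta^n$. The acceptance probability is therefore $Z=2w^n+2\eta^n\le4w^n$. The error probability is $\delta:=\Pr[X\ne Y]\le(\eta/w)^n$, so
$$H(X|B^{2n})\le h(\delta)=O\bigl(n(\eta/w)^n\bigr).\tag{B1}$$

For $X=0$ and $X=1$, the weights of Eve's strings are at least $U=u^{\otimes n}\otimes v^{\otimes n}$ and $V=v^{\otimes n}\otimes u^{\otimes n}$, respectively. Since $h(x)\ge2\min\{x,1-x\}$,
$$H(X|E^{2n})\ge\frac2Z\sum_{\mathbf e}\min\{U(\mathbf e),V(\mathbf e)\}.$$
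Keep only strings whose two halves have the same type. On these, $U=V=\sqrt{UV}$.

Let $c_\tau$ be the total weight of a type class $\tau$ under $(\sqrt{uv})^{\otimes n}$. The restricted sum is $\sum_\tau c_\tau^2$. There are at most $(n+1)^{d_E}$ types, and $(\sum_\tau c_\tau)^2=\phi^n$. Cauchy–Schwarz now gives
$$H(X|E^{2n})\ge\frac{(\phi/w)^n}{2(n+1)^{d_E}}.$$
As $\phi>\eta$, this exceeds the bound (B1) for large $n$. The accepted transcript has positive probability and positive advantage. ∎

Lemmas 4 and 5 complete the proof of Theorem 1. Equation (4) is a closed condition, so the distributions with an odds table form a compact set. This set contains the uniform distribution. Hence the minimum in Eq. (5) is attained, and it is zero exactly when $P$ has a table. This completes the proof of Theorem 2.

**Proof of Corollary 3.** Taking $g$ and $g'$ to be point masses at $b$ and $b'$ in Eq. (4) gives Eq. (6).

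Conversely, assume Eq. (6) and put $r_{aa}=1$. For $a\ne a'$, set
$$r_{aa'}(e):=\min_{b:\,p(a,b,e)>0}\frac{p(a',b)}{p(a,b,e)}$$
if $e$ occurs with both $a$ and $a'$, and zero otherwise. Equation (2) follows from Eq. (6). Only shared symbols contribute to the sum in Eq. (3), so it has at most one nonzero term, and that term is at most $p(a',b)$. The hypotheses are symmetric in Alice and Bob, so both rates vanish.

Finally, consider the principal submatrix of $\rho^\Gamma$ on distinct cells $(a,b')$ and $(a',b)$. Its diagonal entries are $p(a,b')$ and $p(a',b)$. Its off-diagonal entry is $\sum_e\sqrt{p(a,b,e)p(a',b',e)}$, which has at most one nonzero term. Nonnegativity of all these determinants is thus Eq. (6). ∎

## Appendix C: The gain from noisy processing

This appendix proves Theorem 4.

**Two bits.** The example is symmetric in Alice and Bob and has an odds table, so $K_{\rm PD}=0$.

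Now let Alice flip her bit with probability $1/4$ and forget the original. Call the new distribution $\tilde P$, and take $g=(3,1)$ and $g'=(1,3)$. List Eve's symbols in the order: nothing, $A=0$, $A=1$, $B=0$, $B=1$. Then
$$\tilde p(0,g,\cdot)=\tfrac1{72}(26,21,5,21,5),\qquad\tilde p(1,g',\cdot)=\tfrac1{72}(26,5,21,5,21),$$
while $\tilde p(0,g')=\tilde p(1,g)=\frac{66}{72}$. Equation (4) fails because $26+4\sqrt{105}>66$. Hence $K(P)\ge K_{\rm PD}(\tilde P)>0$.

**Upper bound.** We use $K\le I(A;B)$ and $K\le I(A;B|E)\le H(A|E)$ [1, 2]. Adding them gives
$$2K\le H(A)+\Delta(P)\le\log d_A+K_{\rm PD}.$$
Exchanging the parties proves Eq. (7). An analogous bound for quantum channels appears in [21].

**Construction.** Fix $k\ge2$ and $L\ge1$. For $z\in[L]^k$, let $z_{-j}$ be $z$ with its $j$th entry deleted. Alice's symbols have the form $(i,z_i)$ and Bob's have the form $(j,z_{-j})$. Thus $d=d_A=kL$ and $d_B=kL^{k-1}$.

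Let $Q$ be uniform on the distinct cells
$$\bigl((i,z_i),(j,z_{-j})\bigr),\qquad z\in[L]^k,\quad i,j\in[k].$$
These are of two kinds.

- A *good* cell has $i=j$. It determines $z$, and Eve's symbol is $z$. There are $kL^k$ good cells.
- A *bad* cell has $i\ne j$. Each has its own symbol for Eve. A bad cell does not depend on $z_j$, so there are only $k(k-1)L^{k-1}$ of them.

For $k=2$, the good cells describe a private bit shielded by a swap, as in [5].

The distribution $Q$ is unambiguous. If distinct cells $(a,b)$ and $(a',b')$ share the symbol $z$, then $(a,b')$ and $(a',b)$ are bad cells. All four have equal weight, so Eq. (6) holds. Therefore $K_{\rm PD}(Q)=0$, and $Q$ has odds tables in both directions. The bad cells have total probability
$$\beta=\frac{k-1}{L+k-1}.$$

For part 1, let $P$ be $Q$ conditioned on good cells. The index $i$ is uniform, known to both parties, and independent of $z$. Also $I(A;B)=\log k$, so $K(P)=\log k$. Theorem 2 gives
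$$K_{\rm PD}(P)\le S(P\|Q)=-\log(1-\beta).$$
For $L\le k$, it follows that
$$\log d+K_{\rm PD}(P)\le\log\bigl(k(L+k-1)\bigr)<2K(P)+1.$$

For part 2, use $Q$ itself and let Alice keep only $X:=i$. Then $H(X|E)=(1-\beta)\log k$, and Fano's inequality gives $H(X|B)\le1+\beta\log k$. Hence
$$K(Q)\ge(1-2\beta)\log k-1.$$
Take $k$ to be a power of two and $L=k\log k$. Then $\beta\le1/\log k$, so $K(Q)\ge\log k-3$. Since $d=k^2\log k$, this is the claimed bound. ∎

## Appendix D: Classical and quantum rates differ

**Proof of Theorem 5.** Distillable key is at most the squashed entanglement [22], so $2K(\psi)\le I(A;B)_\rho$. For unambiguous $P$, the three one-party reductions of $\psi$ are diagonal, and $H(B|A)=H(E|A)$. Therefore
$$I(A;B)_\rho=H(A)+H(B)-H(E)=H(A)+\Delta(P)\le\log d_A+K_{\rm PD}(P).$$
The same holds with $d_B$, and $D(\psi)\le K(\psi)$ always.

For the example, let Alice's $(u,x)$ and Bob's $(v,y)$ be independent and uniform on $\mathbb F_\ell^\times\times\mathbb F_\ell$. Give Eve
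$$(w,z):=\bigl(v/u,\ (y-x)/u\bigr).$$
Any two of these pairs determine the third, and $K(P)\le I(A;B)=0$.

The state $\rho$ is the uniform mixture over $(w,z)$ of the states proportional to
$$\sum_{u,x}|u,x\rangle\,|uw,\,x+uz\rangle.$$
Let $\omega=\exp(2\pi\mathrm i/\ell)$. On their second registers, Alice applies $|x\rangle\mapsto\ell^{-1/2}\sum_\xi\omega^{-x\xi}|\xi\rangle$ and Bob applies its complex conjugate. The state becomes
$$\sum_{u,\xi}\omega^{uz\xi}\,|u,\xi\rangle\,|uw,\xi\rangle.$$
They test whether $\xi\ne0$, which happens with probability $1-1/\ell$. If so, each multiplies the first register by the second. Writing $t=u\xi$, the result is
$$\Bigl(\sum_{t\ne0}\omega^{tz}|t\rangle|tw\rangle\Bigr)\otimes\Bigl(\sum_{\xi\ne0}|\xi\rangle|\xi\rangle\Bigr).$$
The second factor does not depend on $(w,z)$ and is maximally entangled of rank $\ell-1$. ∎

## Appendix E: A quantum eavesdropper

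**Proof of Theorem 6.** Assume Eq. (8). Given a transcript $m$, the parties hold a measured purification of the state proportional to
$$\bigl(\sqrt{f_m}\otimes\sqrt{g_m}\bigr)\,\rho^{\otimes n}\,\bigl(\sqrt{f_m}\otimes\sqrt{g_m}\bigr),$$
with $f_m,g_m$ diagonal. Tensor products and such filters preserve both clique-diagonality and Eq. (8). Both hypotheses are also symmetric in Alice and Bob. It therefore suffices to prove $\Delta\le0$ for one copy.

Eve's state given $(a,b)$ is pure, so
$$H(A|E)\le H(AB|E)=H(AB)-S(\rho),$$
where $S(\rho)$ is the von Neumann entropy. Put $\sigma:=I\otimes\sum_bp(b)|b\rangle\langle b|$, omitting symbols with $p(b)=0$. Relative entropy is at most the sandwiched Rényi divergence of order two [23]. Hence
$$\Delta\le H(B)-S(\rho)=S(\rho\|\sigma)\le\log\operatorname{Tr}\bigl(\rho\,\sigma^{-1/2}\rho\,\sigma^{-1/2}\bigr)=\log\sum\frac{|\langle a,b|\rho|a',b'\rangle|^2}{\sqrt{p(b)\,p(b')}}.$$
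The sum runs over ordered pairs of cells in a common clique. By Eq. (8), each term is at most
$$\frac12\left[\frac{p(a,b)\,p(a',b)}{p(b)}+\frac{p(a',b')\,p(a,b')}{p(b')}\right].$$
The two halves have equal sums. Given $(a,b,a')$, at most one $b'$ puts $(a',b')$ in the clique of $(a,b)$. The total is therefore at most $\sum_{a,a',b}p(a,b)p(a',b)/p(b)=1$, and $\Delta\le0$.

Conversely, suppose Eq. (8) fails. The two cells are then distinct and lie in one clique, so $a\ne a'$ and $b\ne b'$. Put $w:=p(a,b)p(a',b')$ and $\eta:=p(a,b')p(a',b)$. Eve's two conditional states have overlap
$$s:=|\langle a,b|\rho|a',b'\rangle|/\sqrt w,$$
and the failure of Eq. (8) says $s^4>\eta/w$.

Run the protocol of Lemma 5, with Bob accepting exactly the strings $b^nb'^n$ and $b'^nb^n$. Equation (B1) still holds, and $\delta<\frac12$.

Telling Eve whether $X=Y$ can only lower her conditional entropy. Given $X=Y$, she holds one of two equally likely pure states with overlap $s^{2n}$. Thus
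$$H(X|E^{2n})\ge(1-\delta)\Bigl[1-h\Bigl(\frac{1-s^{2n}}2\Bigr)\Bigr]\ge\frac{s^{4n}}{4\ln2}.$$
For large $n$ this exceeds the bound (B1), so $K_{\rm PD}>0$. ∎
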